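\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathsf F}
\newcommand{\sS}{\mathsf S}
\newcommand{\sM}{\mathsf M}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\avg}{avg}

\title{The Sharp Long-Run Error of Smoothed Generative Actors\\ under Transition Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative actor is trained repeatedly on its own reweighted samples, and every round blurs the policy with Gaussian noise and uniform exploration. We determine the long-run cost of this loop at a fixed temperature, in discounted robust Markov decision processes with continuous actions. Let $\lambda$ be the temperature, $\epsilon$ the exploration probability, and $s$ the noise level, and let the critics be $L$-Lipschitz with uniform error $\zeta$. For long horizons and small perturbations, the worst-case long-run suboptimality is
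\[
\frac{\lambda\epsilon}{(1-\gamma)^2}+\frac{(\lambda L^2s^2)^{1/3}+\zeta}{(1-\gamma)^{3/2}},
\]
up to logarithms and a factor linear in the action dimension. The upper bound holds for the last iterate, every rectangular uncertainty set, and every initial policy. It is reached in polynomially many rounds with bounded sample weights. The lower bound comes from a failure of convergence. Even with exact critics and arbitrarily small steps, the loop has periodic orbits in ordinary Markov decision processes. An adversary acting at one state converts the oscillation into a permanent loss, which exceeds the loss of every equilibrium by a power of the horizon.
\end{abstract}

\section{Introduction}

Reinforcement learning with a generative actor proceeds by self-training. The actor draws actions, weights them by $\exp(Q/\lambda)$, and is refitted to the weighted sample. This carries out the exponential policy update without evaluating a density \citep{Ma2025}. The refitted law differs from the ideal target. A diffusion sampler leaves Gaussian noise in its output, and a uniform component may be added to keep all actions available. Each round starts from the previous output, so these perturbations compound. In a robust Markov decision process (MDP) they also interact with an adversary that responds to every new policy \citep{Iyengar2005,Nilim2005}.

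\citet{Huang2026} proved a last-iterate guarantee for such an actor under Wasserstein, total variation, Kullback--Leibler (KL), and $\chi^2$ uncertainty. Their analysis treats each round as a nearly greedy step. The temperature must therefore be smaller than the target accuracy. The sample weights then become exponentially large, and their range enters the constants of the actor bound. At a fixed temperature the weights are bounded, but the policy retains the effects of earlier rounds and the greedy analysis gives no information. This leaves three questions. Does the loop converge? How far from optimal does it remain? Do fitting errors accumulate?

In this work, we answer these questions. The loop need not converge. It nevertheless enters and stays in a neighborhood of the optimum, and we determine the size of that neighborhood. Polynomially small fitting errors do not enlarge it, however long the loop runs.

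\subsection{Contributions}
\begin{itemize}
\item We prove a last-iterate bound at fixed temperature for every rectangular robust MDP (Theorem~\ref{thm:upper}). It involves no distribution-mismatch coefficient and does not depend on the state space. Weights in $[1,e]$ suffice for every target accuracy. Critic error is amplified by $(1-\gamma)^{-3/2}$, compared with $(1-\gamma)^{-2}$ in the greedy analysis.
\item We construct periodic orbits of the loop in ordinary MDPs with exact critics (Lemma~\ref{lem:cycle}). The ideal update improves the value monotonically, so these oscillations are created by the smoothing and exploration themselves.
\item We use the orbits to prove a matching lower bound in the exploration probability, noise level, critic error, temperature, Lipschitz constant, and horizon (Theorem~\ref{thm:lower}). The horizon exponent $3/2$ requires both oscillation and an adversary. It drops to $1$ at an equilibrium and in an ordinary MDP (Corollary~\ref{cor:bench}).
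\end{itemize}

\subsection{Related work}
\paragraph{Robust policy optimization.}
In ordinary MDPs the ideal exponential update converges at any constant step size \citep{Agarwal2021}. For robust MDPs, \citet{Li2022} obtain linear convergence with increasing steps. Their constant-step results cover the Euclidean update and relatively strongly convex uncertainty sets. \citet{Zhou2023} study function approximation, with increasing steps for the last iterate and constant steps for the average iterate; see also \citet{Wang2024}. These analyses do not cover a policy that is smoothed after every update. For approximate policy iteration, the factor $(1-\gamma)^{-2}$ is classical and tight, and evaluation errors are known to cause oscillation \citep{Bertsekas1996,Scherrer2012}. Our main oscillator has no evaluation error.

\paragraph{Generative policies.}
The update we study is the population form of the actor of \citet{Huang2026}, which builds on the reweighted score matching of \citet{Ma2025}. \citet{Jiao2026} analyze a related diffusion actor without transition uncertainty and bound its average performance against a covered comparison policy. We know of no earlier lower bound for the long-run error of these actors.

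\paragraph{Selection and mutation.}
With fixed action values, the update is a selection--mutation recursion \citep{Kimura1965,Kingman1978}, or a Feynman--Kac flow \citep{DelMoral2004}. Uniform mixing is the Fixed Share rule of \citet{Herbster1998}, whose interval regret argument we adapt. \citet{Hofbauer1985} gave a Lyapunov function for parent-independent mutation and found cycles for general mutation under diploid selection. Our Lemma~\ref{lem:prox} plays the role of his Lyapunov function, while our cycles arise from Bellman coupling between states. In zero-sum matrix games, mutation is used to remove cycles \citep{Abe2022}. We also use integration by parts in the manner of \citet{Elworthy1994}, and a robust version of the total-variance argument of \citet{Azar2013}.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:method} describes the actor. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

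\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The action space is $\cA=[0,1]^d$ with the Euclidean norm $|\cdot|$. We identify a law with its density when one exists, so the uniform law is the constant $1$. Write $\ip pf=\int f\,dp$ and
\[
H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
\]
The function $H^2$ is jointly convex and does not increase under a common measurable map. Moreover, $\|p-q\|_1\le2H(p,q)$. The letter $C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ refer to absolute constants. The average of a periodic sequence over one period is denoted by $\avg$.

\subsection{Robust MDP}
Let $\mathcal X$ be a measurable state space, $r(x,a)\in[0,1]$ the reward, and $\gamma\in(0,1)$ the discount factor. Put $B=1/(1-\gamma)$. Each pair $(x,a)$ has a nonempty set $\mathcal U(x,a)$ of next-state laws, and
\[
\sigma_{x,a}(v)=\inf_{q\in\mathcal U(x,a)}\ip qv .
\]
We assume that $\sigma_{x,a}(v)$ and the operators
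\[
(\cT^\pi v)(x)=\int[r(x,a)+\gamma\sigma_{x,a}(v)]\,\pi(da\mid x),\qquad
(\cT v)(x)=\sup_a\,[r(x,a)+\gamma\sigma_{x,a}(v)]
\]
are measurable for bounded measurable $v$. Both operators are monotone $\gamma$-contractions, and adding a constant $c$ to $v$ adds $\gamma c$ to the image. Their fixed points are the robust values $V^\pi$ and $V^\star$. Set $Q^\pi=r+\gamma\sigma(V^\pi)$ and $Q^\star=r+\gamma\sigma(V^\star)$.

The sets $\mathcal U(x,a)$ are otherwise arbitrary. In particular, they may be Wasserstein, total variation, KL, or $\chi^2$ balls. An MDP is \emph{ordinary} if all of them are singletons.

\section{Methodology}\label{sec:method}

In this section, we describe the smoothed actor. Fix a temperature $\lambda>0$, a noise level $s>0$, and an exploration probability $\epsilon\in(0,1)$.

\paragraph{Smoothing and exploration.}
The folding map $\sF(y)_i=\operatorname{dist}(y_i,2\mathbb Z)$ sends $\mathbb R^d$ to $\cA$. It is $1$-Lipschitz and fixes $\cA$. Let $\sS p$ be the law of $\sF(X+sG)$, where $X\sim p$ and $G\sim N(0,I_d)$ are independent. The operator $\sS$ has a continuous, positive, symmetric kernel and preserves the uniform law. Define
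\[
\sM p=(1-\epsilon)\sS p+\epsilon .
\]

\paragraph{Policy update.}
Start from any policy $\pi_0$. In round $k$, write $V_k=V^{\pi_k}$ and $Q_k=Q^{\pi_k}$. Obtain a critic $\widehat Q_k$, and at every state set
\begin{equation}\label{eq:update}
\bar\pi_k(da\mid x)\ \propto\ e^{\widehat Q_k(x,a)/\lambda}\,\pi_k(da\mid x),
\qquad
\pi_{k+1}(\cdot\mid x)=\sM\bar\pi_k(\cdot\mid x).
\end{equation}
As in \citet{Huang2026}, the critic evaluates the unregularized robust return of the policy that is actually deployed. Their actor also perturbs the conditioning state and has a finite-sample fitting error. We omit both in \eqref{eq:update} and allow a general implementation error in Corollary~\ref{cor:fit}.

\section{Theoretical guarantees}\label{sec:theory}

In this section, we first bound how fast the value can decrease and show that it can oscillate forever. These two lemmas lead to matching upper and lower bounds. We use one assumption.

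\begin{assumption}[Critics]\label{ass}
For all $k$ and $x$, the function $\widehat Q_k(x,\cdot)$ takes values in $[0,B]$ and is $L$-Lipschitz. Moreover, $\|\widehat Q_k-Q_k\|_\infty\le\zeta$.
\end{assumption}

A \emph{run} is a sequence $(\pi_k,\widehat Q_k)_{k\ge0}$ that satisfies \eqref{eq:update} and Assumption~\ref{ass}. The case $\zeta=0$ is that of exact critics. The main quantities are
\begin{equation}\label{eq:E}
\beta=(\lambda L^2s^2)^{1/3},\qquad
E=\frac{\lambda\epsilon}{(1-\gamma)^2}+\frac{\beta+\zeta}{(1-\gamma)^{3/2}} .
\end{equation}
To track logarithms and the dimension, put
\[
u=\frac{\lambda\epsilon\log(e/\epsilon)}{1-\gamma},\qquad
\xi_0=u+B\epsilon+\frac{\sqrt d\,\beta+\zeta}{\sqrt{1-\gamma}},\qquad
\Lambda=\log\frac1\epsilon+d\log\Bigl(e+\frac{L\sqrt d}{\lambda\epsilon}\Bigr).
\]
For $\xi>0$, define
\[
T_\xi=\Bigl\lfloor\frac{\lambda\sqrt d}{\xi\sqrt{1-\gamma}}\Bigr\rfloor,\qquad
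K_\xi=\Bigl\lceil\frac{5\lambda\sqrt\Lambda\,\log(e+1/\xi)}{(1-\gamma)\xi}\Bigr\rceil .
\]

\begin{lemma}[Approximate monotonicity]\label{lem:mono}
Let $\xi_0\le\xi\le\lambda/4$. Every run satisfies
\[
V_{k'}\ge V_k-u-C(k'-k)\frac{\xi^2}{\lambda}\qquad\text{for all }k'\ge k\ge T_\xi .
\]
\end{lemma}

\begin{lemma}[Periodic orbits]\label{lem:cycle}
There is an absolute constant $c_0>0$ with the following property. Let $\lambda,L\ge1$, $1-\gamma\le c_0$, and $E\le c_0$, and put $E_0=(1-\gamma)E$. Then there are an ordinary finite-state MDP with rewards in $[\frac12-CE_0,\frac12]$, an even integer $n$ with $4\le n\lesssim\lambda/E_0$, states $(o_z)_{z\in\mathbb Z_n}$, and an $n$-periodic run such that
\[
V_k(o_z)=\bar v+A\cos\Bigl(\frac{2\pi(k+z)}n+\phi\Bigr)\quad\text{for all }k,z,
\]
where $\bar v$ and $\phi$ are constants and $A\asymp E_0$.
\end{lemma}

\begin{remark}
A direct estimate charges each round a loss of order $s+\epsilon$. Lemma~\ref{lem:mono} reduces this to order $s^{4/3}+\epsilon^2\log^2(e/\epsilon)$, plus a single charge $u$. Lemma~\ref{lem:cycle} with $\zeta=0$ shows that some loss is real. For long horizons and any $\lambda\ge1$, the loop can fail to converge with exact critics, however small $s$ and $\epsilon$ are.
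\end{remark}

\begin{theorem}[Last-iterate robust value]\label{thm:upper}
Let $\xi_0\le\xi\le\lambda/4$. In every robust MDP, every run satisfies
\[
\|V^\star-V_K\|_\infty\le\frac{C\sqrt\Lambda\,\xi}{1-\gamma}\qquad\text{for all }K\ge K_\xi .
\]
\end{theorem}

\begin{theorem}[Permanent loss]\label{thm:lower}
Fix $D\in\{\mathrm{KL},\chi^2\}$ and $\rho\in(0,1]$. There is $c>0$, depending only on $\rho$, with the following property. Let $\lambda,L\ge1$, $1-\gamma\le c$, and $E\le c$. Then there are a finite-state robust MDP, a state $x_\star$, and a periodic run such that
\[
V^\star(x_\star)-V_k(x_\star)\ge cE\qquad\text{for every }k\ge0 .
\]
The uncertainty set at $x_\star$ is a $D$-ball of radius $\rho$, and all other uncertainty sets are singletons.
\end{theorem}

Together, the two theorems determine the long-run error.

\begin{corollary}[Sharp long-run error]\label{cor:sharp}
There is an absolute $c>0$ such that, for $\lambda,L\ge1$, $1-\gamma\le c$, and $E\le c$,
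\[
cE\ \le\ \sup\ \limsup_{K\to\infty}\|V^\star-V_K\|_\infty\ \le\ C\sqrt{d\Lambda}\,\log(e/\epsilon)\,E .
\]
The supremum is over all robust MDPs and all runs.
\end{corollary}

The next corollary identifies the source of the horizon factors in \eqref{eq:E}.

\begin{corollary}[Equilibria and ordinary MDPs]\label{cor:bench}
Let $\lambda\ge B$ and $\xi_0\le1/4$.

\smallskip\noindent\textup{(i)} In any robust MDP, if a run has $\pi_k=\pi$ for all $k$, then
\[
\|V^\star-V^\pi\|_\infty\lesssim\frac{\lambda\epsilon+d\beta+\zeta}{1-\gamma}.
\]
\textup{(ii)} In an ordinary MDP, every run satisfies
\[
\limsup_{K\to\infty}\|V^\star-V_K\|_\infty\lesssim\frac{\sqrt\Lambda\,(u+\sqrt d\,\beta+\zeta)}{1-\gamma}.
\]
\end{corollary}

\begin{corollary}[Fitted actors]\label{cor:fit}
Let Assumption~\ref{ass} hold, and let $\xi_0\le\xi\le\lambda/8$. Suppose the second equation in \eqref{eq:update} holds only approximately, in the sense that for all $k$ and $x$
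\[
\bigl\|\pi_{k+1}(\cdot\mid x)-\sM\bar\pi_k(\cdot\mid x)\bigr\|_\infty\le\delta,
\qquad
\delta=\frac{\epsilon\min\{1,\xi\}}{4B^3K_\xi}.
\]
Then the conclusion of Theorem~\ref{thm:upper} still holds for all $K\ge K_\xi$.
\end{corollary}

\begin{remark}
Take $\lambda=B$, so that all weights lie in $[1,e]$. Corollary~\ref{cor:fit} then gives any prescribed accuracy with $K$, $1/\epsilon$, $1/s$, $1/\zeta$, and $1/\delta$ polynomial in $d$, $L$, $B$, and the inverse accuracy. The tolerance $\delta$ does not shrink as the run gets longer. The corollary specifies the accuracy required of a generative model. It does not bound the sample size of a particular score-network class.
\end{remark}

\begin{remark}
Corollary~\ref{cor:sharp} is a worst-case statement about the update \eqref{eq:update} under Assumption~\ref{ass}. The hard MDP depends on the parameters, and the run starts on the periodic orbit. We do not claim that the orbit attracts the uniform initial policy. The hard MDP also lies outside the narrower class of \citet{Huang2026}, who require smooth transition densities and one radius at all states.
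\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determine the worst-case long-run error of a smoothed generative actor at a fixed temperature. Bounded weights suffice for last-iterate guarantees under every rectangular uncertainty set, and small fitting errors do not accumulate. The error is governed by periodic orbits, so an analysis of equilibria underestimates it by a power of the horizon. The exact dependence on the action dimension, the stability of the orbits, and the sharp rate under a fixed smooth transition model remain open.

\appendix
\section*{Appendix}
Appendix~\ref{app:mono} proves approximate monotonicity, and Appendix~\ref{app:cycle} constructs the periodic orbits. Appendix~\ref{app:main} proves the theorems and corollaries. Appendix~\ref{app:aux} contains three facts about the update at a single state, whose proofs do not use the other appendices.

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
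We first show that uniform exploration acts as a proximal step for a bounded penalty. We then prove that the penalized value is nearly monotone.

For a bounded density $p\ge\epsilon$, define
\[
\varphi(t)=(t-\epsilon)\log(t-\epsilon)-t\log t,\qquad
I(p)=\int_\cA\varphi(p(a))\,da-\varphi(1).
\]
This is the mutual information between the action and the event that exploration was used. Since $\varphi'(t)=\log(1-\epsilon/t)$, the function $\varphi$ is convex and decreasing. Jensen's inequality and $\varphi(\epsilon)-\varphi(1)\le\epsilon\log(e/\epsilon)$ give
\begin{equation}\label{eq:I}
0\le\lambda I(p)\le(1-\gamma)u,\qquad I(\sS p)\le I(p).
\end{equation}
For $\xi_0\le\xi\le\lambda/4$, the definitions also give
\begin{equation}\label{eq:T}
4\le T_\xi\le\frac\lambda\beta,\qquad
\frac{\lambda d}{T_\xi^2}+\frac{\zeta^2}\lambda\lesssim\frac{(1-\gamma)\xi^2}\lambda .
\end{equation}

\begin{lemma}\label{lem:prox}
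Let $k\ge T_\xi$, $p=\pi_k(\cdot\mid x)$, and $p'=\pi_{k+1}(\cdot\mid x)$. Then
\[
\ip{p'-p}{Q_k(x,\cdot)}-\lambda[I(p')-I(p)]\ge\lambda H^2(p',p)-C(1-\gamma)\xi^2/\lambda .
\]
\end{lemma}
\begin{proof}
Let $h=\widehat Q_k(x,\cdot)/\lambda$, $\bar p=\bar\pi_k(\cdot\mid x)$, and $p^\circ=(1-\epsilon)\bar p+\epsilon$. Then $p'=\sS p^\circ$. Since $p^\circ-\epsilon$ is proportional to $pe^h$,
\[
\varphi'(p^\circ)=h+\log(p/p^\circ)+\text{constant}.
\]
Convexity gives $I(p^\circ)-I(p)\le\ip{p^\circ-p}{\varphi'(p^\circ)}$. Using $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, we obtain
\[
\ip{p^\circ-p}h-[I(p^\circ)-I(p)]\ge\ip{p^\circ-p}{\log(p^\circ/p)}\ge4H^2(p^\circ,p).
\]
Lemma~\ref{lem:smooth} and convexity show that $H^2(p',p^\circ)$ and $|\ip{p'-p^\circ}h|$ are $O(d/T_\xi^2)$. Also $I(p')\le I(p^\circ)$ and $H^2(p',p)\le2H^2(p',p^\circ)+2H^2(p^\circ,p)$. Hence
\[
\ip{p'-p}h-[I(p')-I(p)]\ge2H^2(p',p)-Cd/T_\xi^2 .
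\]
Multiply by $\lambda$. Replacing $\widehat Q_k$ by $Q_k$ costs at most $2\zeta H(p',p)\le\lambda H^2(p',p)+\zeta^2/\lambda$. Now apply \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
For $k\ge1$, let $W_k$ be the fixed point of the penalized operator
\[
(\mathcal R_kv)(x)=(\cT^{\pi_k}v)(x)-\lambda I(\pi_k(\cdot\mid x)).
\]
By \eqref{eq:I}, $0\le V_k-W_k\le u$. It therefore suffices to prove $W_{k+1}\ge W_k-C\xi^2/\lambda$ for $k\ge T_\xi$. Fix such a $k$, and put
\[
U=V_k-W_k,\qquad c=2/\lambda,\qquad v=W_k+cU^2 .
\]
Note that $2cu\le1$. We show that $v$ is nearly a subsolution for $\mathcal R_{k+1}$.

Fix $(x,a)$, and let $g=\sigma_{x,a}(V_k)-\sigma_{x,a}(W_k)\in[0,u]$. For $q\in\mathcal U(x,a)$, put $y=\ip q{W_k}-\sigma_{x,a}(W_k)\ge0$. Then $\ip qU\ge(g-y)_+$, and Jensen's inequality gives
\[
\ip qv-\sigma_{x,a}(W_k)\ge y+c(g-y)_+^2\ge cg^2 .
\]
The last step uses $2cg\le1$. Write $\Gamma(a)=\gamma g$, so that $\gamma g^2\ge\Gamma(a)^2$. Taking the infimum over $q$ yields
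\begin{equation}\label{eq:sub}
r(x,a)+\gamma\sigma_{x,a}(v)\ge Q_k(x,a)-\Gamma(a)+c\,\Gamma(a)^2 .
\end{equation}

Let $p,p'$ be as in Lemma~\ref{lem:prox}, and write $H=H(p',p)$, $\bar\Gamma=\ip p\Gamma$, and $f=\Gamma-\bar\Gamma$. The fixed-point equations give
\[
W_k(x)=\ip p{Q_k-\Gamma}-\lambda I(p),\qquad U(x)=\bar\Gamma+\lambda I(p).
\]
Integrate \eqref{eq:sub} against $p'$ and use $\ip{p'}{\Gamma^2}=\bar\Gamma^2+2\bar\Gamma\ip{p'-p}f+\ip{p'}{f^2}$. This gives
\begin{align*}
(\mathcal R_{k+1}v)(x)-W_k(x)-c\bar\Gamma^2
\ge{}&\ip{p'-p}{Q_k}-\lambda[I(p')-I(p)]\\
&-(1-2c\bar\Gamma)\ip{p'-p}f+c\ip{p'}{f^2}.
\end{align*}
Here $0\le1-2c\bar\Gamma\le1$ and $|f|\le u$. From $p'-p=2\sqrt{p'}(\sqrt{p'}-\sqrt p)-(\sqrt{p'}-\sqrt p)^2$ we get
\[
|\ip{p'-p}f|\le2\ip{p'}{f^2}^{1/2}H+uH^2\le c\ip{p'}{f^2}+(c^{-1}+u)H^2\le c\ip{p'}{f^2}+\lambda H^2 .
\]
Lemma~\ref{lem:prox} absorbs the term $\lambda H^2$. Finally, by \eqref{eq:I},
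\[
cU(x)^2-c\bar\Gamma^2\le2cu\,\lambda I(p)\le4(1-\gamma)\xi^2/\lambda .
\]
Thus $\mathcal R_{k+1}v\ge v-C(1-\gamma)\xi^2/\lambda$. Iterating $\mathcal R_{k+1}$ gives $W_{k+1}\ge v-C\xi^2/\lambda\ge W_k-C\xi^2/\lambda$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
All rewards, transitions, and densities below depend only on the first action coordinate. The update preserves this property, so we take $d=1$.

For an integer $J\ge1$, let
\[
b_J(a)=\tfrac12(1-\cos\pi Ja),\qquad \theta_J=1-(1-\epsilon)e^{-\pi^2J^2s^2/2}.
\]
The function $\cos\pi Ja$ is an eigenfunction of $\sS$ with eigenvalue $e^{-\pi^2J^2s^2/2}$. We have $b_J^2=\frac38-\frac12\cos\pi Ja+\frac18\cos2\pi Ja$ and $\theta_{2J}\le4\theta_J$. Hence every law $p$ satisfies
\begin{equation}\label{eq:moments}
\ip{\sM p-p}{b_J}=\theta_J\bigl(\tfrac12-\ip p{b_J}\bigr),\qquad
|\ip{\sM p-p}{b_J^2}|\le\theta_J .
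\end{equation}
Since $L\ge1$ and $\beta\le(1-\gamma)^{3/2}$, we have $\lambda s^2\le\beta^3\le(1-\gamma)\beta$. Therefore
\begin{equation}\label{eq:theta1}
\lambda\theta_1\lesssim(1-\gamma)E_0,
\qquad\text{where}\quad
E_0=\frac{\lambda\epsilon}{1-\gamma}+\frac{\beta}{\sqrt{1-\gamma}}+\frac{\zeta}{\sqrt{1-\gamma}} .
\end{equation}
We distinguish cases according to the largest of the three terms in $E_0$. Throughout, $c_t=\cos(2\pi t/n)$.

\subsection{The critic term is largest}
Here $E_0\le3\zeta/\sqrt{1-\gamma}$. Let each $o_z$ be absorbing, with reward $\frac12-\frac\zeta2b_1(a)$. Put $\alpha=\sqrt{1-\gamma}$ and
\[
p_t=1+\alpha c_t\cos\pi a,\qquad \bar p_t=1+\frac{\alpha c_{t+1}}{1-\theta_1}\cos\pi a .
\]
Then $\sM\bar p_t=p_{t+1}$. With $t=k+z$, define
\[
\pi_k(\cdot\mid o_z)=p_t,\qquad \widehat Q_k(o_z,\cdot)=V_k(o_z)+\lambda\log(\bar p_t/p_t).
\]
These satisfy \eqref{eq:update}. Since $\ip{p_t}{b_1}=\frac12-\frac14\alpha c_t$, the value is a constant plus $\zeta c_t/(8\sqrt{1-\gamma})$, as required.

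The supremum norm and the Lipschitz constant of $\lambda\log(\bar p_t/p_t)$ are at most $C\lambda\alpha(1/n+\theta_1)$. Take $n$ even and of order $\lambda/E_0$, with a sufficiently large constant. By \eqref{eq:theta1}, this bound is then at most $\zeta/2$ when $c_0$ is small. Also $|Q_k-V_k|\le\zeta/2$, and $V_k\in[B/4,B/2]$. Thus Assumption~\ref{ass} holds.

\subsection{The smoothing or exploration term is largest}
Here we use exact critics. The construction is a chain of layers, each of which slightly amplifies a periodic value signal. In a layer, the costly actions lead to a delayed copy of the signal. When the signal rises, these actions become less attractive and the actor puts less mass on them. The saved cost raises the value further. We then feed the amplified signal back to the start of the chain.

We choose three absolute constants in order: $\eta$ small, then $R$ large, then $c_0$ small. The implied constants in Steps 2--4 do not depend on them.

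\paragraph{Step 1: parameters.}
If the smoothing term is largest, set $\Delta=80\beta$ and $J=\lfloor L/(\pi\Delta)\rfloor\ge1$. Then $\lambda\epsilon\le\beta$ and $\lambda J^2s^2\asymp\beta$, so $\beta\lesssim\lambda\theta_J\le2\beta$.

If the exploration term is largest, set $\Delta=\lambda\epsilon/(R(1-\gamma))$ and $J=1$. Then $\epsilon\le\theta_J\lesssim\epsilon$ by \eqref{eq:theta1}.

Write $b=b_J$, $\theta=\theta_J$, $y=\Delta/\lambda$, and $\nu=\theta/y$. For small $c_0$, both cases satisfy
\begin{equation}\label{eq:params}
\pi J\Delta\le L,\qquad \theta\le1-\gamma,\qquad R(1-\gamma)\le\nu\le1,\qquad
\Delta\lesssim\Delta\sqrt{\frac{\nu}{1-\gamma}}\asymp E_0 .
\end{equation}
In particular, $y\le1/R$. Let $\beta'=(\lambda\pi^2J^2\Delta^2s^2)^{1/3}$. We claim that
\begin{equation}\label{eq:load}
2(3\lambda\epsilon+2\beta')/\Delta\le\min\{1/8,\,C\nu\},
\end{equation}
with $C$ independent of $R$. In the first case, $\beta'\le\beta$ and $\nu\asymp1$. In the second case, $\pi\Delta\le1-\gamma$ and $\beta\le\lambda\epsilon/\sqrt{1-\gamma}$. Hence $\beta'\le\beta(1-\gamma)^{2/3}\le\lambda\epsilon$, and the left side is at most $10R(1-\gamma)$. This proves \eqref{eq:load}.

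Set $j=\lceil20(1-\gamma)/\theta\rceil$ and $\kappa=j\theta\in[20(1-\gamma),21(1-\gamma)]$. Let $n$ be the least even integer with $n\ge\sqrt{j/(\eta y)}$, and put $\tau=ny$. Then $\sqrt{\kappa/(\eta\nu)}\le\tau\le3\sqrt{\kappa/(\eta\nu)}$. For large $R$,
\begin{equation}\label{eq:scales}
\tau\le\eta^2,\qquad \frac{\eta\tau}9\le\frac jn\le\eta\tau,\qquad
n\theta=\tau\nu,\qquad \tau\nu\,\frac jn=\kappa .
\end{equation}
In particular, $n\ge4$.

\paragraph{Step 2: response of one state.}
Let $g$ be an $n$-periodic sequence with $\avg g=0$ and $\|g\|_\infty\le\eta$. Consider the update with exponents $h_t=-y(1+g_t)b$. Let $p_t$ be its periodic solution from Lemma~\ref{lem:hilbert}, and let $\bar p_t\propto p_te^{h_t}$. Put
\[
m_t=\ip{p_t}b,\qquad \bar m_t=\ip{\bar p_t}b,\qquad m^\ast=\avg m,\qquad \omega=\tfrac12-\avg\bar m .
\]
We claim that
\begin{equation}\label{eq:response}
\omega\in[\tfrac38,\tfrac12],\qquad
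m_{t+1}-m_t=-\theta\omega g_t+O(\theta\tau),\qquad
m^\ast\lesssim\nu,\qquad |m_t-m^\ast|\lesssim\eta\tau\nu .
\end{equation}

Apply Lemma~\ref{lem:regret} with $a=0$ and Lipschitz constant $\pi J\Delta$, and let $w\to\infty$. Since $1+g_t\ge\frac12$, \eqref{eq:load} gives $\avg\bar m\le\min\{1/8,C\nu\}$. This proves the first claim. By \eqref{eq:moments}, $m^\ast=\avg\bar m+\theta\omega$, and $\theta\le\nu$. This proves the third.

Let $S_t$ be the variance of $b$ under $p_t$. Tilting by $e^{-xb}$ with $0\le x\le2y$ changes the density, and hence the variance, by a factor in $[e^{-2y},e^{2y}]$. The derivative of the tilted mean in $x$ is minus the tilted variance. Together with \eqref{eq:moments}, this gives
\begin{gather}
\bar m_t-m_t=-y(1+g_t)S_t(1+O(y)),\qquad m_{t+1}-\bar m_t=\theta(\tfrac12-\bar m_t),\label{eq:mstep}\\
S_{t+1}=S_t(1+O(y))+O(\theta).\label{eq:Sstep}
\end{gather}
Averaging \eqref{eq:mstep} over a period yields
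\begin{equation}\label{eq:balance}
y\avg\bigl[(1+g_t)S_t(1+O(y))\bigr]=\theta\omega .
\end{equation}
Hence $\min_tS_t\lesssim\nu$. Since $ny=\tau\le1$ and $n\theta=\tau\nu$, \eqref{eq:Sstep} gives $S_t\lesssim\nu$ and $S_t=S_0+O(\tau\nu)$ for all $t$. Substitute this in \eqref{eq:balance}, using $\avg g=0$ and $y\le\tau$. We obtain $yS_t=\theta\omega+O(\theta\tau)$.

Both increments in \eqref{eq:mstep} are now $O(\theta)$, so $\frac12-\bar m_t=\omega+O(n\theta)=\omega+O(\tau)$. Adding the two increments proves the second claim in \eqref{eq:response}. Summing it over at most $n$ steps proves the fourth.

\paragraph{Step 3: the layers.}
The states are pairs $(i,z)$ with $0\le i\le N$ and $z\in\mathbb Z_n$, and $o_z=(0,z)$. We construct $n$-periodic sequences $v_i$ that will satisfy $V_k(i,z)=v_i(k+z)$. Write $\nabla v(t)=v(t)-v(t-j)$.

Set $\alpha_1=\eta/100$, and choose $v_0(t)=\bar v+A\cos(2\pi t/n+\phi)$ so that $\gamma\nabla v_0(t)/(2\Delta)=\alpha_1c_t$. The constant $\bar v$ is fixed in Step 5. By \eqref{eq:params} and \eqref{eq:scales},
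\[
A=\frac{\alpha_1\Delta}{\gamma\sin(\pi j/n)},\qquad n=\frac{\lambda\tau}\Delta
\]
are of order $E_0$ and $\lambda/E_0$, respectively, with constants depending only on $\eta$ and $R$.

Given $v_{i-1}$, put $g=g^{(i)}=\gamma\nabla v_{i-1}/(2\Delta)$. This sequence has average zero. Let $p_t$, $m_t$, $m^\ast$, and $\omega_i$ be the corresponding objects from Step 2. At state $(i,z)$, action $a$ earns reward $\frac12-\Delta b(a)$ and leads to
\[
(i-1,z-j)\ \text{ with probability }\tfrac12b(a),\qquad
(i-1,z+j)\ \text{ with probability }\tfrac12m^\ast,
\]
and to $(i-1,z)$ otherwise. Suppose layer $i-1$ has values $v_{i-1}(k+\cdot)$. Then the action value at $(i,z)$, with $t=k+z$, is
\begin{equation}\label{eq:layerQ}
\tfrac12+\gamma v_{i-1}(t)+\Delta m^\ast g_{t+j}-\Delta(1+g_t)\,b(a).
\end{equation}
Thus $\pi_k(\cdot\mid i,z)=p_{k+z}$ follows \eqref{eq:update} with the exact critic. Its value is
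\[
v_i(t)=\tfrac12+\gamma v_{i-1}(t)+\Delta m^\ast g_{t+j}-\Delta(1+g_t)m_t .
\]
Applying $\gamma\nabla/(2\Delta)$ gives the exact recursion
\begin{equation}\label{eq:rec}
g^{(i+1)}_t=\gamma(\mathcal Pg)_t-\tfrac\gamma2(1+g_{t-j})(m_t-m_{t-j}),
\end{equation}
where, for a sequence $f$,
\[
(\mathcal Pf)_t=\Bigl(1-\frac{m_t+m^\ast}2\Bigr)f_t+\frac{m_t}2f_{t-j}+\frac{m^\ast}2f_{t+j}.
\]

\paragraph{Step 4: amplification.}
Let $(\mathcal Bf)_t=j^{-1}\sum_{l=1}^jf_{t-l}$. Both $\mathcal P$ and $\mathcal B$ are averaging operators, so they do not increase the supremum norm. As long as $\|g^{(i)}\|_\infty\le\eta$, equations \eqref{eq:response} and \eqref{eq:rec} and the bound $\tau\le\eta^2$ give
\[
g^{(i+1)}=\gamma\bigl(\mathcal P+\tfrac12\kappa\omega_i\mathcal B\bigr)g^{(i)}+O(\kappa\eta^2).
\]
The sequence $c$ is nearly fixed by both operators. Indeed,
\[
(\mathcal Pc)_t-c_t=\frac{m_t-m^\ast}2(c_{t-j}-c_t)+\frac{m^\ast}2(c_{t-j}-2c_t+c_{t+j}).
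\]
By \eqref{eq:response} and \eqref{eq:scales}, this is $O(\eta\tau\nu\,j/n+\nu j^2/n^2)=O(\eta\kappa)$. Also $\mathcal Bc-c=O(j/n)=O(\eta)$.

Define $\alpha_{i+1}=\gamma(1+\kappa\omega_i/2)\alpha_i$. Since $\omega_i\in[\frac38,\frac12]$ and $1-\gamma\le\kappa/20$, the ratio $\alpha_{i+1}/\alpha_i$ lies in $[1+\kappa/8,1+\kappa/4]$. Let $N$ be the first index with $\alpha_{N+1}\ge\eta/10$. Then $N\lesssim1/\kappa$, and $\eta/100\le\alpha_i\le\eta/8$ for $i\le N+1$. The preceding estimates give
\[
\frac{\|g^{(i+1)}-\alpha_{i+1}c\|_\infty}{\alpha_{i+1}}
\le\frac{\|g^{(i)}-\alpha_ic\|_\infty}{\alpha_i}+C\kappa\eta .
\]
This relative error is zero for $i=1$. It therefore stays below $C\eta$, which is at most $1/10$ for small $\eta$. In particular, the condition $\|g^{(i)}\|_\infty\le\eta$ is maintained throughout the induction.

\paragraph{Step 5: closing the loop.}
The first Fourier harmonic of $g^{(N+1)}$ has amplitude at least $(1-\frac2{10})\alpha_{N+1}\ge8\alpha_1$. The operator $\nabla$ multiplies every first harmonic by the same nonzero factor. Hence the first harmonic of $v_N$ has amplitude at least $8A$.

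At $(0,z)$, let every action earn $\frac12$ and lead to $(N,z+l)$ with probability
\[
n^{-1}\bigl[1+\varrho\cos(2\pi l/n+\phi')\bigr],\qquad l\in\mathbb Z_n .
\]
Averaging $v_N$ against this kernel keeps its mean and removes all higher harmonics. It multiplies the first harmonic by $\varrho/2$, with a phase shift determined by $\phi'$. We can therefore choose $\varrho\in[0,1]$ and $\phi'$ so that the Bellman equation at layer $0$ holds up to an additive constant.

Increasing $\bar v$ by one increases $v_i$ by $\gamma^i$. It changes neither the sequences $g^{(i)}$, nor the policies, nor the transitions. Since $\gamma^{N+1}\ne1$, one choice of $\bar v$ removes the additive constant.

Use the uniform policy at layer $0$, where it is fixed by the update. For each $k$, the function $(i,z)\mapsto v_i(k+z)$ now solves the Bellman equation of $\pi_k$, so it equals $V_k$. Thus $(\pi_k,Q_k)$ satisfies \eqref{eq:update}. By \eqref{eq:layerQ} and \eqref{eq:params}, $Q_k$ is $L$-Lipschitz in the action. The rewards lie in $[\frac12-\Delta,\frac12]$, and $\Delta\lesssim E_0$. This proves Lemma~\ref{lem:cycle}.\qed

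\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} and their corollaries}\label{app:main}
We begin with a consequence of the single-state estimates. Let $\epsilon\le\frac12$, let $T$ be an integer with $1\le T\le\lambda/\beta$, and let $j\ge T$. At each state, Lemma~\ref{lem:smooth} gives
\[
\ip{\bar\pi_j}{\widehat Q_j}\le\ip{\pi_{j+1}}{\widehat Q_j}+B\epsilon+C\lambda d/T^2 .
\]
Also $\ip{\pi_{j+1}}{Q_j}=\cT^{\pi_{j+1}}V_j$. Lemma~\ref{lem:regret} therefore gives, for all $k\ge T$, $w\ge1$, $x$, and $a$,
\begin{equation}\label{eq:window}
\frac1w\sum_{j=k}^{k+w-1}\bigl[Q_j(x,a)-(\cT^{\pi_{j+1}}V_j)(x)\bigr]
\le\frac{\lambda\Lambda}w+C\Bigl((\lambda+B)\epsilon+d\beta+\zeta+\frac{\lambda d}{T^2}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The condition $u\le\lambda/4$ implies $\epsilon\le\frac14$. Take $T=T_\xi$ and $w=\lceil\lambda\sqrt\Lambda/\xi\rceil$. By \eqref{eq:T} and $\Lambda\ge d$, the right side of \eqref{eq:window} is $O(\xi\sqrt\Lambda)$.

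Let $k\ge T$. By Lemma~\ref{lem:mono}, there is $e_0\lesssim\xi\sqrt\Lambda$ such that $V_{j'}\ge V_j-e_0$ whenever $k\le j\le j'\le k+w$. For each $j$ in the sum \eqref{eq:window}, it follows that
\[
Q_j\ge Q_k-e_0,\qquad \cT^{\pi_{j+1}}V_j\le V_{j+1}+e_0\le V_{k+w}+2e_0 .
\]
Taking the supremum over $a$ gives $V_{k+w}\ge\cT V_k-C\xi\sqrt\Lambda$. Hence
\[
\|V^\star-V_{k+w}\|_\infty\le\gamma\|V^\star-V_k\|_\infty+C\xi\sqrt\Lambda .
\]
Let $M=\lceil B\log(e+1/\xi)\rceil$, so that $\gamma^M\le\xi$. If $K\ge K_\xi$, then $K-Mw\ge T$. Apply the last display $M$ times, starting from $k=K-Mw$. The result is $\|V^\star-V_K\|_\infty\le B\xi+CB\xi\sqrt\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the MDP and run from Lemma~\ref{lem:cycle}, and now write $c_t=\cos(2\pi t/n+\phi)$. Add a state $x_\star$ and states $x_z$ for $z\in\mathbb Z_n$. They cannot be reached from the old states, so the old values are unchanged. We use exact critics at the new states.

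At $x_\star$, every action earns $\frac12$, and the uncertainty set is the $D$-ball of radius $\rho$ around the uniform law on $\{x_z\}$. At $x_z$, action $a$ leads to $o_z$ with probability $\varrho\,b_1(a)$ and to $x_\star$ otherwise. It earns
\[
\tfrac12+\gamma\varrho\,b_1(a)(v_\star-\bar v).
\]
The constants $\varrho\in(0,1)$ and $v_\star$ are chosen below. If $x_\star$ has value $v_\star$, then the action value at $x_z$ in round $k$ is
\begin{equation}\label{eq:xzQ}
\tfrac12+\gamma v_\star+\gamma\varrho A\,c_{k+z}\,b_1(a).
\end{equation}
This function is $L$-Lipschitz when $E$ is small.

Let $p_t$ be the periodic solution for the exponents $\gamma\varrho Ac_tb_1/\lambda$. It does not depend on $v_\star$. Put $m_t=\ip{p_t}{b_1}$. The reflection $a\mapsto1-a$ commutes with $\sM$ and replaces $b_1$ by $1-b_1$. Since $c_{t+n/2}=-c_t$, uniqueness in Lemma~\ref{lem:hilbert} gives $m_{t+n/2}=1-m_t$. One round changes $m_t$ by at most $\varrho A/\lambda+\theta_1$. By Lemma~\ref{lem:cycle} and \eqref{eq:theta1},
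\[
|m_t-\tfrac12|\le n(\varrho A/\lambda+\theta_1)\lesssim\varrho+(1-\gamma).
\]
Choose $\varrho$ and $c$, depending only on $\rho$, so that $|m_t-\frac12|\le\sqrt\rho/8$. Thus the actor is too slow to follow the oscillation.

The adversary can follow it. Let $\varsigma$ be the infimum of $\sum_zq(z)c_{k+z}m_{k+z}$ over the ball at $x_\star$. The ball is invariant under cyclic shifts, so $\varsigma$ does not depend on $k$. The law $q(z)=(1-\sqrt\rho\,c_{k+z})/n$ satisfies $\mathrm{KL}\le\chi^2=\rho/2$. Hence
\[
-1\le\varsigma\le\frac12\sum_zq(z)c_{k+z}+\frac{\sqrt\rho}8=-\frac{\sqrt\rho}8 .
\]
Set
\[
v_\star=\frac B2+\frac{\gamma^2\varrho A\,\varsigma}{1-\gamma^2},
\qquad\text{so that}\qquad
v_\star=\tfrac12+\gamma\bigl(\tfrac12+\gamma v_\star+\gamma\varrho A\varsigma\bigr).
\]
Both $v_\star$ and $\bar v$ are within $O(E)$ of $B/2$, so all rewards lie in $[0,1]$.

Let $\pi_k(\cdot\mid x_z)=p_{k+z}$, and use the uniform policy at $x_\star$. By \eqref{eq:xzQ} and the last display, the robust Bellman equation holds with value $v_\star$ at $x_\star$. We therefore have a periodic run with $V_k(x_\star)=v_\star$ for all $k$.

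The policy that plays $a=0$ at every $x_z$ earns $\frac12$ forever from $x_\star$, whatever the adversary does. Hence
\[
V^\star(x_\star)-V_k(x_\star)\ge\frac B2-v_\star\gtrsim\frac{\varrho\sqrt\rho\,A}{1-\gamma}\gtrsim\varrho\sqrt\rho\,E .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The lower bound is Theorem~\ref{thm:lower} with $\rho=1$. For $\lambda\ge1$ we have $B\xi_0\le2\sqrt d\log(e/\epsilon)E$. If $\xi_0\le\lambda/4$, apply Theorem~\ref{thm:upper} with $\xi=\xi_0$. Otherwise the error is at most $B\le4B\xi_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bench}]
Use \eqref{eq:window} with $T=\lfloor\lambda/\beta\rfloor$, for which $\lambda d/T^2\lesssim d\beta$.

For (i), let $w\to\infty$. This gives $\cT V^\pi-V^\pi\lesssim\lambda\epsilon+d\beta+\zeta$, and contraction proves the claim.

For (ii), take $k$ large, and put $\mu=\xi_0^2/\lambda$ and $\bar e=w^{-1}\sum_{j=k+1}^{k+w}(V^\star-V_j)$. In an ordinary MDP, $Q_j$ is affine in $V_j$. Hence
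\[
\frac1w\sum_{j=k}^{k+w-1}Q_j\ge Q^\star-\gamma\|\bar e\|_\infty-\frac Bw .
\]
Lemma~\ref{lem:mono} gives $\cT^{\pi_{j+1}}V_j\le V_{j+1}+u+C\mu$. Substitute both bounds in \eqref{eq:window} and take the supremum over $a$. Since $B\le\lambda$,
\[
(1-\gamma)\|\bar e\|_\infty\lesssim\lambda\Lambda/w+u+\mu+d\beta+\zeta .
\]
Lemma~\ref{lem:mono} also gives $\|V^\star-V_{k+w}\|_\infty\le\|\bar e\|_\infty+u+Cw\mu$. Choose $w=\lceil\lambda\sqrt{B\Lambda}/\xi_0\rceil$ and use $B\mu\le\xi_0$. The resulting bound is $O(\xi_0\sqrt{B\Lambda}+B(u+d\beta+\zeta))$, which implies (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fit}]
Let $\tilde\pi_k$ follow \eqref{eq:update} exactly from $\tilde\pi_{K-K_\xi}=\pi_{K-K_\xi}$, using the same functions $\widehat Q_k$. Since $\sM\bar\pi_k\ge\epsilon\ge2\delta$, each fitting error has projective size at most $4\delta/\epsilon$. By Lemma~\ref{lem:hilbert}, the total variation distance between $\pi_k(\cdot\mid x)$ and $\tilde\pi_k(\cdot\mid x)$ is at most $4K_\xi\delta/\epsilon$ for $K-K_\xi\le k\le K$. Contraction then gives
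\[
\|V^{\pi_k}-V^{\tilde\pi_k}\|_\infty\le4B^2K_\xi\delta/\epsilon\le(1-\gamma)\xi .
\]
On this window, $(\tilde\pi_k,\widehat Q_k)$ is therefore a run with critic error $\zeta+(1-\gamma)\xi$. Its value of $\xi_0$ is at most $2\xi\le\lambda/4$. The proof of Theorem~\ref{thm:upper} uses only rounds before $K$, and $K_{2\xi}\le K_\xi$. Apply it with $2\xi$, and transfer the bound to $\pi_K$ by the last display.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
Throughout this appendix, $p_0$ is any law on $\cA$ and
\[
\bar p_k\propto p_ke^{h_k},\qquad p_{k+1}=\sM\bar p_k,
\]
where each $\lambda h_k$ is $L$-Lipschitz. By symmetry of the Gaussian law, $\sF(\sF(y)+sG)$ and $\sF(y+sG)$ have the same distribution. Hence a folded Gaussian random walk is a Markov chain with kernel $\sS$.

\begin{lemma}[Effect of one smoothing step]\label{lem:smooth}
Let $T$ be an integer with $1\le T\le\lambda/\beta$, and let $k\ge T$. Then
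\[
H^2(\sS\bar p_k,\bar p_k)+|\ip{\sS\bar p_k-\bar p_k}{h_k}|\lesssim d/T^2 .
\]
\end{lemma}
\begin{proof}
\emph{Reduction.} Expand the last $T$ applications of $\sM$, and group the terms by the last use of the uniform component. The uniform law is invariant under $\sS$, so a uniform restart can be written as a walk from a uniform starting point with zero exponents before the restart. Now condition on the starting point. This exhibits $\bar p_k$ as a mixture of laws of $\sF(X_T)$. In each of them, $X$ is a Gaussian random walk from a fixed point, reweighted by $\exp\sum_{i=1}^Tg_i(X_i)$, and each $g_i$ is $(L/\lambda)$-Lipschitz.

Both quantities in the lemma are convex in $\bar p_k$. Folding does not increase $H$, and $h_k\circ\sF$ is $(L/\lambda)$-Lipschitz. It suffices to treat one such law on $\mathbb R^d$. Translate and rescale so that $X_0=0$ and $s=1$. The Lipschitz constant becomes
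\[
\ell=Ls/\lambda=(\beta/\lambda)^{3/2}\le T^{-3/2}.
\]
For $t\in[0,1]$, let $Y=X_T+\sqrt t\,G$ with $G$ independent, and let $f_t$ be its density. We must compare $f_1$ with $f_0$. Expectations and $L^2$ norms of random variables refer to the reweighted law.

\emph{Integration by parts.} Fix $t>0$. For $0\le i\le T$, let $\mathcal F_i=\sigma(X_0,\dots,X_i)$ and
\[
Z_i=\frac{Y-X_i}{T-i+t}-\sum_{j=i+1}^T\frac{j-i}{T-i+t}\nabla g_j(X_j).
\]
Shift $Y$ by a vector $v$, and shift each $X_j$ with $j>i$ by $(j-i)v/(T-i+t)$. The derivative of the joint log-density in this direction is $-Z_i\cdot v$. Hence, for smooth compactly supported $\psi$,
\begin{equation}\label{eq:ibp}
\EE[\nabla\psi(Y)\mid\mathcal F_i]=\EE[\psi(Y)Z_i\mid\mathcal F_i].
\end{equation}
Applying \eqref{eq:ibp} with $i=0$ to the partial derivatives of $\psi$ gives
\[
\EE\Delta\psi(Y)=\frac{\EE[Y\cdot\nabla\psi(Y)]}{T+t}-\sum_{j=1}^T\frac j{T+t}\EE[\nabla g_j(X_j)\cdot\nabla\psi(Y)].
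\]
In the first term, write $y\cdot\nabla\psi=\operatorname{div}(y\psi)-d\psi$ and use \eqref{eq:ibp} with $i=0$. In the $j$th summand, use \eqref{eq:ibp} with $i=j$. No second derivative of $g_j$ is needed. We obtain $\EE\Delta\psi(Y)=\EE[\psi(Y)\Xi]$, where
\[
\Xi=\frac{Y\cdot Z_0-d}{T+t}-\sum_{j=1}^T\frac j{T+t}\nabla g_j(X_j)\cdot Z_j .
\]
Thus $(\nabla f_t/f_t)(Y)=-\EE[Z_0\mid Y]$ and $(\Delta f_t/f_t)(Y)=\EE[\Xi\mid Y]$.

\emph{Moments.} Given $\mathcal F_i$, the log-weight is a Lipschitz function of the remaining standard Gaussian increments, with constant at most $\ell T^{3/2}\le1$. By Gaussian concentration and Jensen's inequality, the normalized weight has second moment at most $e^2$. By Cauchy--Schwarz, a reweighted $L^2$ norm is therefore at most $\sqrt e$ times the corresponding Gaussian $L^4$ norm. This gives
\[
\|Y-X_i\|_2\lesssim\sqrt{d(T-i+t)},\qquad
\Bigl\|\frac{|Y|^2}{T+t}-d\Bigr\|_2\lesssim\sqrt d .
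\]
Consequently $\|Z_i\|_2\lesssim\sqrt{d/(T-i+t)}+T\ell$. In particular $\|Z_0\|_2\lesssim\sqrt{d/T}$, and
\[
\|\Xi\|_2\lesssim\frac{\sqrt d}T+\ell\sqrt{dT}+\ell\sqrt{d/t}+T^2\ell^2\lesssim\frac{\sqrt d}{T\sqrt t}.
\]

\emph{Conclusion.} Since $\partial_tf_t=\frac12\Delta f_t$, we have $\|\partial_t\sqrt{f_t}\|_{L^2(\mathbb R^d)}\le\frac14\|\Xi\|_2$. Also $f_t\to f_0$ in $L^1$ as $t\to0$. Integrating over $t\in(0,1]$ gives $H(f_1,f_0)\lesssim\sqrt d/T$. For any $\ell$-Lipschitz function $h$,
\[
|\ip{f_1-f_0}h|\le\frac\ell2\int_0^1\|\nabla f_t\|_{L^1}\,dt\lesssim\ell\sqrt{d/T}\le\frac{\sqrt d}{T^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Regret on an interval]\label{lem:regret}
Let $\beta\le\lambda$ and $\epsilon\le\frac12$. For all $k,w\ge1$ and $a\in\cA$,
\[
\frac\lambda w\sum_{j=k}^{k+w-1}\bigl[h_j(a)-\ip{\bar p_j}{h_j}\bigr]\le\frac{\lambda\Lambda}w+3\lambda\epsilon+2d\beta .
\]
\end{lemma}
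\begin{proof}
Let $N_j=\ip{p_j}{e^{h_j}}$. Then $\log N_j=\ip{\bar p_j}{h_j}-\mathrm{KL}(\bar p_j\Vert p_j)\le\ip{\bar p_j}{h_j}$. The product of the $N_j$ is the total mass of the unnormalized recursion. Since $p_k\ge\epsilon$ and $\sM\ge(1-\epsilon)\sS$,
\[
\prod_{j=k}^{k+w-1}N_j\ge\epsilon(1-\epsilon)^w\int_{\cA}\EE_x\exp\Bigl(\sum_{i=0}^{w-1}h_{k+i}(\sF(X_i))\Bigr)dx,
\]
where $X$ is a Gaussian random walk from $x$ with step covariance $s^2I_d$. Restrict the integral to a cube in $\cA$ that contains $a$ and has side $(e+L\sqrt d/(\lambda\epsilon))^{-1}$. On this cube, $L|x-a|\le\lambda\epsilon$.

Put $\vartheta=\beta/\lambda\le1$. Compare the walk with the chain
\[
X'_0=x,\qquad X'_{i+1}-x=(1-\vartheta)(X'_i-x)+sG_i .
\]
By induction, $\EE|X'_i-x|^2\le ds^2/\vartheta$. Hence $L\,\EE|\sF(X'_i)-x|\le\sqrt d\,\beta$. The relative entropy of this chain with respect to the walk is $\vartheta^2\EE|X'_i-x|^2/(2s^2)\le d\vartheta/2$ per step. The Gibbs variational inequality gives
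\[
\log\EE_x\exp\Bigl(\sum_{i=0}^{w-1}h_{k+i}(\sF(X_i))\Bigr)
\ge\sum_{j=k}^{k+w-1}h_j(a)-\frac w\lambda\Bigl(\lambda\epsilon+\sqrt d\,\beta+\frac{d\beta}2\Bigr).
\]
The volume of the cube times $\epsilon$ equals $e^{-\Lambda}$, and $-\log(1-\epsilon)\le2\epsilon$. Combining these estimates proves the lemma.
\end{proof}

For densities bounded above and away from zero, Hilbert's projective distance is
\[
d_{\mathrm{pr}}(p,q)=\sup\log(p/q)-\inf\log(p/q).
\]

\begin{lemma}[Projective stability]\label{lem:hilbert}
Total variation distance is at most $d_{\mathrm{pr}}$. Neither a common tilt nor $\sM$ increases $d_{\mathrm{pr}}$. If $(h_k)$ is $n$-periodic, then the recursion has exactly one $n$-periodic solution.
\end{lemma}
\begin{proof}
The first claim follows from $q\ge e^{-d_{\mathrm{pr}}(p,q)}p$. The second holds because positive linear maps preserve inequalities of the form $c\,q\le p\le c'q$, and normalization does not change $d_{\mathrm{pr}}$. Before normalization, the map over one period is an integral operator with a continuous, strictly positive kernel on the compact set $\cA$. By the theorem of \citet{Birkhoff1957}, such an operator strictly contracts $d_{\mathrm{pr}}$ and has a unique positive eigenfunction up to scaling. This proves the third claim.
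\end{proof}

\end{document}
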